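# A Sharp Threshold for Personalized Priors in Federated Learning with Bregman Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning with Bregman divergence (pFedBreD) ties each client's model to a global model through an exponential-family prior of strength $\lambda$. Its convergence theorem assumes a nearly Euclidean divergence and strongly convex envelopes. It leaves an error floor and a drift term that is exponential in the number of local epochs. We determine exactly when the problem can be solved with little communication. Every prior, personalized or not, has a constant $\rho\ge1$, which for a shared prior is given by its variance function. Suppose the losses are $m$-strongly convex relative to the divergence. If $m\ge\lambda(\rho-1)$, an incremental variant of pFedBreD converges globally, with no smoothness assumption, drift term or mini-batch floor. If $m<\lambda(\rho-1)$ and the prior means are injective, every protocol needs exponentially many bits in the dimension, although all losses are convex. For Poisson and Bernoulli priors our round complexity is optimal up to logarithmic factors.

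## 1 Introduction

Federated learning (FL) trains a model on data that remain with $N$ clients. When these data differ, a single model serves the clients poorly. Personalized FL therefore gives each client its own model and ties it to a global one.

pFedMe [2] uses a squared distance for this tie. pFedBreD, due to Shi et al. [1], uses the Bregman divergence of an exponential-family prior whose mean may depend on the client. For $T$ rounds, $S$ sampled clients per round and $R$ local epochs, Theorem 1 of [1] bounds the optimality gap by

$$
\mathcal O\Big(\hat\mu e^{-\tilde\alpha\hat\mu T/2}\Delta^{(0)}+\frac{A\lambda^2+B}{\hat\mu}+\frac{(N/S-1)\sigma_*^2}{NT\hat\mu}+\frac{2^RC\,[R\sigma_*^2+A\lambda^2+B]}{T^2\beta^2R^2}\Big).\tag{1}
$$

Here $\hat\mu$ is the strong convexity of the local envelopes, $\Delta^{(0)}$ is the initial squared distance, and $\tilde\alpha,\beta$ are step sizes. The constant $A$ measures mini-batch and solver errors, $B$ and $C$ come from personalization, and $\sigma_*^2$ bounds the squared envelope gradients at the optimum.

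This result has three limitations. 1) The divergence must be comparable to a squared Euclidean distance, which excludes the Bernoulli, Poisson and exponential priors listed in [1]. 2) The envelopes must be strongly convex, which does not follow from strong convexity of the losses (Remark 2). 3) The bound does not tend to zero, and it grows like $2^R$.

We address all three for the same objective. Our contributions are as follows.

- We attach a constant $\rho$ to each prior. We compute it for shared priors and bound it for the relaxed mirror descent (RMD) priors of [1] (Proposition 1).
- For $m\ge\lambda(\rho-1)$ we prove global convergence with client sampling, local epochs, mini-batches and inexact solves (Theorems 1 and 2). Only the solver residual leaves a non-vanishing term.
- We show that no algorithm can relax this condition. Across the threshold, the communication needed jumps from linear to exponential in the dimension (Theorem 3). We complement this with a lower bound on rounds (Theorem 4).

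## 2 Related Works

**Regularization.** The Gaussian prior is well understood. pFedMe has a bound like (1) without $B$ and $2^R$ [2], and inexact proximal steps are studied further in [5]. With $\kappa=1+\lambda/m$, the optimal number of rounds under full participation is of order $\sqrt\kappa$ [3]. Under sampling, $N/S+\sqrt{\kappa N/S}$ rounds suffice [4]. Both statements omit logarithms, and both rely on Euclidean smoothness and convexity of the envelopes.

**Expectation maximization.** Our upper bound follows the three-point and four-point argument of Csiszár and Tusnády [6]. Alternating Bregman minimization is analyzed in [7] for jointly convex divergences, which are characterized in [8].

The closest work is by Léger and Aubin-Frankowski [9]. They obtain rates for exact alternating minimization whenever the partially minimized objective is convex. Once $\rho$ is known, the case of Theorem 1 with exact steps and $S=N$ is essentially their argument. We add the evaluation of $\rho$, the federated and stochastic analysis, and the converse.

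The incremental update is that of Neal and Hinton [10], and the damped local step is a stochastic Bregman proximal point step [15]. Related global analyses [11–14] bound stationarity measures or require Euclidean regularity.

**Lower bounds.** Set disjointness gives exponential bounds for nonconvex losses [16]. In Theorem 3 the losses are convex, and the hardness comes from an arbitrarily small violation of the threshold. Acceleration is impossible for gradient methods under relative smoothness [17], including for the entropy [18]. Theorem 4 concerns rounds, proximal oracles and client sampling. Its alternating chain and its pairing of clients come from [19, 20].

## 3 Preliminary

**Exponential family.** Let $g$ be the log-partition function of a minimal regular exponential family on $\mathbb R^d$. Put $h=g^*$, $\Omega=\operatorname{int}\operatorname{dom}h$ and

$$D(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$

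We use the following standard facts [21].

- $\Omega$ is the set of means, and equals the interior of the convex hull of the support.
- $h$ is smooth on $\Omega$ and has no subgradient elsewhere. The *variance function* $V=(\nabla^2h)^{-1}\succ0$ gives the covariance at each mean.
- For $y\in\Omega$, the sublevel sets of $D(\cdot,y)$ are compact. For compact $\mathcal K\subset\Omega$, those of $\min_{x\in\mathcal K}D(x,\cdot)$ are compact subsets of $\Omega$.

**Personalized prior.** A *prior* consists of $g$, mean maps $\mu_i:\mathcal W\to\Omega$, and open convex regions $\Theta_i\subseteq\Omega$ that contain the personalized models. By default $\Theta_i=\Omega$. Write $\mu=(\mu_i)_i$ and $\Theta=\prod_i\Theta_i$, and assume that $\mathcal M=\mu(\mathcal W)$ is closed in $\Omega^N$. The prior is *shared* if $\mathcal W=\Omega$ and $\mu_i(w)=w$.

**Bregman–Moreau envelope.** With $\mathbf E_i=\frac1N\sum_i$, the objective of [1] is

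$$F(w)=\mathbf E_iF_i(w),\qquad F_i(w)=\min_\theta\{f_i(\theta)+\lambda D(\theta,\mu_i(w))\}.\tag{2}$$

For tuples we write $\mathbf D(x,y)=\mathbf E_iD(x_i,y_i)$, $\mathbf h(x)=\mathbf E_ih(x_i)$ and $\bar x=\mathbf E_ix_i$.

## 4 Methodology

**The constant of a prior.** For $\theta\in\Omega^N$, let $J(\theta)=\min_w\mathbf D(\theta,\mu(w))$. The minimum is attained, and a minimizer is a maximum likelihood estimate (MLE) of the global model. The function $\mathbf h-J$ is a finite supremum of affine functions, so $J$ is continuous.

Define $\rho$ as the least number in $[1,\infty]$ such that

$$\mathbf D(x,\mu(w))\le J(x)+\rho\,\mathbf D(x,\theta)\quad\text{for all }x,\theta\in\Theta\text{ and every MLE }w\text{ of }\theta.\tag{3}$$

Thus $\rho$ measures how much aggregation can amplify errors in the personalized models. It does not depend on the losses. The case $\rho=1$ is the four-point property of [6].

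**Proposition 1 (values of $\rho$).** *Let $N\ge2$.*

*(a) For a shared prior, the MLE is $\bar\theta$ and*
$$\rho=\sup_{\theta\in\Omega^N,\ u\ne0}\frac{\mathbf E_i\,u^\top V(\theta_i)u}{u^\top V(\bar\theta)u}.$$
*In particular, $\rho=1$ if and only if $V$ is concave in the Loewner order.*

*(b) If $V$ is concave and $\mathcal M$ is convex, then $\rho=1$.*

*(c) If $h=\frac12\|\cdot\|^2$, $\Theta_i=\mathbb R^d$ and $\mathcal M$ is not convex, then $\rho=\infty$.*

*(d) Let $h=\frac12\|\cdot\|^2$, and let $\mu_i(w)=w-\eta\nabla\Phi_i(w)$ on $\mathbb R^d$ be an RMD prior. Suppose that $\|\nabla^2\Phi_i\|\le\gamma_\Phi<1/\eta$, that $\nabla^2\Phi_i$ is $L_\Phi$-Lipschitz, and that $J\le r^2/2$ on $\Theta$. If $\omega:=\eta L_\Phi r/(1-\eta\gamma_\Phi)^2<1$, then $\rho\le1/(1-\omega)$.*

Part (a) gives the following values.

| Shared prior | $V(x)$ | $\rho$ | Condition $m\ge\lambda(\rho-1)$ |
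|---|---|---|---|
| Gaussian | $I$ | $1$ | $m\ge0$ |
| Poisson | $x$ | $1$ | $m\ge0$ |
| Bernoulli, categorical | $\operatorname{diag}(x)-xx^\top$ | $1$ | $m\ge0$ |
| Exponential, gamma | $x^2/\nu$ | $N$ | $m\ge(N-1)\lambda$ |
| Negative binomial | $x+x^2/\nu$ | $N$ | $m\ge(N-1)\lambda$ |

## 5 Framework Design

**Problem formulation.** We minimize (2) under two assumptions. The first is relative strong convexity [22].

**Assumption 1 (losses).** $f_i=\ell_i+mh$, where $m\ge0$ and $\ell_i$ is closed and convex. Moreover, $f_i$ is bounded below and $\emptyset\ne\operatorname{dom}\ell_i\cap\Omega\subseteq\Theta_i$.

**Assumption 2 (local error).** A fresh mini-batch loss $\tilde f_i=f_i+\xi$ also satisfies Assumption 1. The function $\xi$ is differentiable on $\Omega$, with $\mathbb E\xi(\theta)=0$ and $\mathbb E\|\nabla\xi(\theta)\|_*^2\le\sigma^2$ at each $\theta$. The local solver returns a point at which its subproblem has a subgradient of dual norm at most $\hat\epsilon$. If $\sigma$ or $\hat\epsilon$ is positive, the norm satisfies $D(x,y)\ge\frac12\|x-y\|^2$ on $\operatorname{dom}f_i\cap\Omega$.

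The losses may be nonsmooth and may include constraints. Exact steps need no norm.

**Framework: incremental pFedBreD.** Clients keep their personalized models between rounds, and the server computes the MLE of their latest values. For a shared prior this is a running average.

> **Algorithm 1.** Choose $\theta_i^0\in\Theta_i$ and a damping $\gamma\ge0$. For $t=0,\dots,T-1$:
>
> 1. The server computes an MLE $w^t$ of $\theta^t$ and samples $S$ clients uniformly.
> 2. Each sampled client repeats $R$ times, with fresh mini-batches,
> $$\theta_i\leftarrow\arg\min_\theta\{\tilde f_i(\theta)+\lambda D(\theta,\mu_i(w^t))+\gamma D(\theta,\theta_i)\},$$
> and uploads the result as $\theta_i^{t+1}$.
> 3. All other clients keep $\theta_i^{t+1}=\theta_i^t$.

**Convergence analysis.** Suppose $m\ge\lambda(\rho-1)$. If $\hat\epsilon=0$, let $\delta=m-\lambda(\rho-1)$ and read $\hat\epsilon^2/\delta$ as $0$. Otherwise let $\delta$ be half of this margin, and assume it is positive. Put

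$$p=\frac SN,\qquad a=\lambda\rho+\delta\le m+\lambda,\qquad\tau=1-\Big(\frac{\gamma}{a+\gamma}\Big)^R,\qquad\mathcal N=\frac{\sigma^2}{2(a+\gamma)}+\frac{\hat\epsilon^2}{2\delta}.$$

The output $\hat w$ is $w^t$ with probability proportional to $(1-p\tau\delta/a)^{-t}$. For a reference point $w^*$, typically a minimizer of $F$, let $\theta_i^*$ attain $F_i(w^*)$ and put $\Psi_t=\mathbf D(\theta^*,\theta^t)$.

**Theorem 1 (global bound).** *Let Assumptions 1 and 2 hold, and let $m\ge\lambda(\rho-1)$. For all $T,R,S,\gamma$ and $w^*$,*

$$\mathbb EF(\hat w)-F(w^*)\le\frac{a\Psi_0}{p\tau T}\exp\Big(-\frac{p\tau\delta T}{2a}\Big)+\mathcal N.\tag{4}$$

*If $\delta,\sigma>0$, put $\Lambda=\log(e+\delta^2\Psi_0pRT/\sigma^2)$. A suitable $\gamma$ then gives*

$$\mathbb EF(\hat w)-F(w^*)\le\frac{2a\Psi_0}{pT}\exp\Big(-\frac{p\delta T}{4a}\Big)+\frac{3\Lambda\sigma^2}{\delta pRT}+\frac{\hat\epsilon^2}{2\delta}.\tag{5}$$

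**Theorem 2 (personalization bound).** *If in addition $w^*$ minimizes $F$ and $\delta>0$, then*
$$\mathbb E\,\mathbf D(\theta^*,\theta^T)\le e^{-p\tau\delta T/a}\Psi_0+\mathcal N/\delta.$$

**Remark 1.** Bound (5) has no counterpart of $B$, of the sampling term, or of the $2^R$ term in (1). Heterogeneity enters only through $\Psi_0$. The mini-batch error vanishes at a fixed batch size, and more local epochs reduce it. With exact steps, $\gamma=0$ gives $\tau=1$ and $\mathcal N=0$ in (4). The rate is then linear for $\delta>0$, and $\mathcal O(1/T)$ at the threshold itself. The price is the factor $S/N$ in the exponent, which Theorem 4 shows to be necessary in general.

Algorithm 1 requires the server to know the maps $\mu_i$. Under the hypotheses of [1] they can stay private.

**Corollary 1.** *Let each $F_i$ be $\hat\mu$-strongly convex and $L$-smooth on $\mathbb R^d$. Let $\mathbf g_i$ estimate $\nabla F_i(w^t)$ with conditional mean squared error at most $\varepsilon_g^2$. Start from $\theta_i^0=w^0$, set $w^t=\bar\theta^t$, and replace step 2 by $\theta_i\leftarrow w^t-\mathbf g_i/(2L)$. Draw $\hat w$ using $\tau=1$, $\delta=\hat\mu/2$ and $a=2L+\delta$. Then*

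$$\mathbb EF(\hat w)-\min F\le\frac{2(L\Delta^{(0)}+\sigma_*^2/L)}{pT}\,e^{-p\hat\mu T/(10L)}+\frac{2\varepsilon_g^2}{\hat\mu}.$$

The assumptions of [1] supply these properties with $\varepsilon_g^2=2A\lambda^2$. Here the method reduces to MISO [11], whose linear convergence is known. We include the corollary to show that our analysis covers the setting of (1).

## 6 Lower Bounds

### 6.1 General Settings

**Protocols.** The $k$-fold product of a prior applies it independently to $k$ blocks of parameters. The MLE separates over blocks, so the product has the same $\rho$.

Given compact convex sets $\mathcal K_i\subset\Theta_i$ and $c>0$, we define the task $\mathsf P_k(\mathcal K,c)$ as follows. Client $i$ holds a loss satisfying Assumption 1 for the product prior, with domain in $\mathcal K_i^k$. With probability at least $2/3$, the server must output $\hat w$ with $F(\hat w)-\inf F\le ck$. Everyone knows the prior, and local computation and shared randomness are free.

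**Oracle algorithms.** In each of $T$ rounds, a randomized algorithm selects $S$ clients in any way and shows them all answers from earlier rounds. Each selected client makes up to $R$ adaptive calls to its own loss. A call is of one of two kinds:

- It submits a point and receives $f_i$ and $\partial f_i$ there.
- It submits a closed strictly convex $\psi$, finite on $\operatorname{dom}h$, and receives $\arg\min(f_i+\psi)$.

### 6.2 Analysis

**Theorem 3 (sharp threshold).** *Fix $N\ge2$, $m\ge0$, $\lambda>0$ and any prior whose maps $\mu_i$ are injective. As $k\to\infty$:*

*(i) If $m\ge\lambda(\rho-1)$, then for all $\mathcal K$ and $c$, the task $\mathsf P_k(\mathcal K,c)$ can be solved with $\mathcal O(k)$ bits.*

*(ii) If $m<\lambda(\rho-1)$, then for some $\mathcal K$ and $c$, every protocol for $\mathsf P_k(\mathcal K,c)$ uses $\Omega(e^{k/8})$ bits.*

**Remark 2.** The divergences admitted in [1] have $\Omega=\mathbb R^d$, where a positive concave $V$ is constant. So every non-Gaussian shared prior admitted there has $\rho>1$, and is hard for large $\lambda$.

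The loss of convexity can be seen directly. For $m>0$, the losses $f_i=(m+\lambda)D(\cdot,\theta_i)-\lambda D(\cdot,\bar\theta)$ are smooth and strongly convex. Their proximal points $x_i(w)$ satisfy
$$\nabla h(x_i)=\nabla h(\theta_i)+\tfrac{\lambda}{m+\lambda}\big(\nabla h(w)-\nabla h(\bar\theta)\big).$$
Differentiating $\nabla F(w)=\lambda\nabla^2h(w)(w-\bar x(w))$ gives
$$\nabla^2F(\bar\theta)=\lambda V(\bar\theta)^{-1}\Big[V(\bar\theta)-\tfrac{\lambda}{m+\lambda}\mathbf E_iV(\theta_i)\Big]V(\bar\theta)^{-1}.$$
When $m<\lambda(\rho-1)$, this matrix has a negative eigenvalue for suitable $\theta$.

**Remark 3.** For a Gaussian RMD prior with $\eta\gamma_\Phi<1$, the set $\mathcal M$ is the graph of the maps $\mu_i\circ\mu_1^{-1}$. Unless these are all affine, Proposition 1(c) makes the unrestricted problem hard for every $m$ and $\lambda$. Some restriction, such as the bounded heterogeneity in Proposition 1(d), is therefore necessary.

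**Theorem 4 (round complexity).** *Take a non-Gaussian one-parameter family with concave $V$, such as Poisson or Bernoulli, as a shared prior in each coordinate. Let $N$ be even, and put*
$$K=\lceil2ST/N\rceil,\qquad n=320NTRK^2,\qquad\mathcal L=\log(Nn^2/2).$$
*Let $0\le m\le\lambda/(64K\mathcal L)$. There are a dimension, an initial point and a number $\bar\Psi>0$ with the following property. For every oracle algorithm, some losses satisfy Assumption 1, have $\Psi_0\le\bar\Psi$ for every $w^*$, and give*

$$\mathbb EF(\hat w)-\inf F\ge\frac{\lambda\bar\Psi}{128K\mathcal L}.$$

For $ST\ge N$ this matches (4) up to the factor $\mathcal O(\mathcal L)$. For large $\lambda/m$, reaching error below $m\bar\Psi/2$ takes $\tilde\Theta(\frac NS\cdot\frac\lambda m)$ rounds. The accelerated rates of [3, 4] therefore do not extend to these priors.

## 7 Conclusion and Discussion

**Conclusion.** For every regular exponential family and all injective personalized means, the inequality $m\ge\lambda(\rho-1)$ decides whether the pFedBreD objective needs linear or exponential communication. Whenever it holds, Algorithm 1 converges globally, up to the solver residual.

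**Limitations and future work.** Our guarantees concern a modified algorithm with stored client models. For nonlinear maps, the server's MLE may be expensive to compute. Theorem 4 does not cover priors with $\rho>1$, and for Gaussian priors accelerated methods are faster than ours. We do not claim that the noise term in (5) is optimal.

## Appendix A. Details of the Constant $\rho$

We prove Proposition 1. Tuples carry the inner product $\mathbf E_i\langle x_i,y_i\rangle$.

**(a)** We have $\mathbf E_iD(x_i,w)=\mathbf E_iD(x_i,\bar x)+D(\bar x,w)$. So the MLE is the mean, and (3) reads $D(\bar x,\bar\theta)\le\rho\mathbf D(x,\theta)$. This says that $\rho\mathbf h(\theta)-h(\bar\theta)$ is convex, that is,
$$\bar v^\top V(\bar\theta)^{-1}\bar v\le\rho\,\mathbf E_i\,v_i^\top V(\theta_i)^{-1}v_i\quad\text{for all }\theta,v.$$
Put $\bar V=\mathbf E_iV(\theta_i)$. For fixed $\bar v$, the right side is minimized at $v_i=V(\theta_i)\bar V^{-1}\bar v$, with value $\rho\,\bar v^\top\bar V^{-1}\bar v$. The condition is therefore $\bar V\preceq\rho V(\bar\theta)$, which is the stated formula.

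Concavity gives $\rho=1$. Conversely, $\rho=1$ gives Jensen's inequality with weights $1/N$ and $1-1/N$, which for a continuous function implies concavity. The last two rows of the table follow from $\mathbf E_i\theta_i^2\le N\bar\theta^2$, which is asymptotically tight as $\theta_1\to\infty$.

In the remaining parts, let $w$ be an MLE of $\theta$, let $u=\mu(w)$, and let $u'=\mu(w')$ be any point of $\mathcal M$.

**(b)** By [8], $D$ is jointly convex if and only if $V$ is concave. Hence
$$\mathbf D(x,u')\ge\mathbf D(\theta,u)+\langle\nabla_1\mathbf D(\theta,u),x-\theta\rangle+\langle\nabla_2\mathbf D(\theta,u),u'-u\rangle.$$
The last term is nonnegative, because $u$ is optimal over the convex set $\mathcal M$. The first two terms sum to $\mathbf D(x,u)-\mathbf D(x,\theta)$. Minimizing over $u'$ gives (3) with $\rho=1$.

**(c)** Suppose $\rho<\infty$, and let $u'$ also be a nearest point of $\mathcal M$ to $\theta$. Taking $x=\theta+s(u'-u)$ in (3) gives $s\|u'-u\|^2\le\frac\rho2s^2\|u'-u\|^2$ for all $s>0$. So $u'=u$. By Motzkin's theorem, a closed subset of Euclidean space with unique nearest points is convex.

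**(d)** We use the normal inequality for sets of positive reach [23], which we verify directly. The vector $\theta-u$ has norm at most $r$ and is orthogonal to the range of the Jacobian of $\mu$ at $w$. Also $\|u'-u\|\ge(1-\eta\gamma_\Phi)\|w'-w\|$. Taylor's theorem gives
$$\langle\theta-u,u'-u\rangle\le\tfrac12r\eta L_\Phi\|w'-w\|^2\le\tfrac\omega2\|u'-u\|^2.$$
Therefore
$$\tfrac12\|x-u\|^2-\tfrac12\|x-u'\|^2\le\langle x-\theta,u'-u\rangle-\tfrac{1-\omega}2\|u'-u\|^2\le\frac{\|x-\theta\|^2}{2(1-\omega)}.\qquad\blacksquare$$

## Appendix B. Details of Theorems

### B.1 Proof Sketch

The upper bounds use two lemmas. The first shows that local epochs contract the divergence to $\theta_i^*$. The second combines this with (3). When the threshold condition fails, we build a problem with exactly two solutions, which differ at every client. Its products encode set disjointness. For Theorem 4, two clients pass mass along a hidden chain that can be learned only one link per round.

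### B.2 Basic Propositions

**Proposition 2 (three-point inequality, cf. [24]).** *Let $\phi=\ell+\Gamma h$, where $\Gamma>0$ and $\ell$ is closed and convex with domain meeting $\Omega$. If $v\in\partial\phi(y)$, then $y\in\Omega$ and*
$$\phi(x)\ge\phi(y)+\langle v,x-y\rangle+\Gamma D(x,y)\quad\text{for all }x.$$

*Proof.* The sum rule gives $\partial\phi=\partial\ell+\Gamma\partial h$. So $y\in\Omega$ and $v-\Gamma\nabla h(y)\in\partial\ell(y)$. The claim is the subgradient inequality for $\ell$. ∎

Under Assumption 1, every subproblem above has this form and has compact sublevel sets. It therefore has a unique minimizer, which lies in $\Theta_i$.

**Proposition 3 (set disjointness [25]).** *Deciding with probability $2/3$ whether two subsets of an $n$-element set intersect requires $\Omega(n)$ bits, even with shared randomness.*

**Proposition 4 (Gilbert–Varshamov).** *There is a set $\mathcal C\subseteq\{0,1\}^k$ of size at least $e^{k/8}$ whose pairwise Hamming distances are at least $k/4$.*

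### B.3 Supporting Lemmas

**Lemma 1 (local iteration bound).** *Conditionally on the past, every client sampled in round $t$ satisfies*

$$\mathbb ED(\theta_i^*,\theta_i^{t+1})\le(1-\tau)D(\theta_i^*,\theta_i^t)+\frac\tau a\Big[f_i(\theta_i^*)+\lambda D(\theta_i^*,\mu_i(w^t))-F_i(w^t)+\mathcal N\Big].\tag{6}$$

*Proof.* Write $x=\theta_i^*$, and consider one epoch, from $\theta$ to $\theta'$. Put
$$\phi=f_i+\lambda D(\cdot,\mu_i(w^t))+\gamma D(\cdot,\theta),\qquad\tilde\phi=\phi+\xi,\qquad\Gamma=m+\lambda+\gamma.$$
Proposition 2 at $\theta'$ gives
$$\Gamma D(x,\theta')\le\tilde\phi(x)-\tilde\phi(\theta')+\hat\epsilon\|x-\theta'\|.$$
If $\hat\epsilon=0$, then $\Gamma=a+\gamma$. Otherwise $\Gamma=a+\gamma+\delta$, and $\hat\epsilon\|x-\theta'\|\le\delta D(x,\theta')+\hat\epsilon^2/(2\delta)$. In both cases,
$$(a+\gamma)D(x,\theta')\le\tilde\phi(x)-\tilde\phi(\theta')+\hat\epsilon^2/(2\delta).$$

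Let $y$ minimize $\phi$. It does not depend on $\xi$, and $\phi(y)\ge F_i(w^t)$. The directional derivatives of $\phi$ at $y$ are nonnegative and $\tilde\phi$ is convex, so $\nabla\xi(y)\in\partial\tilde\phi(y)$. Proposition 2 and Young's inequality give
$$\tilde\phi(\theta')\ge\tilde\phi(y)-\|\nabla\xi(y)\|_*^2/(2\Gamma).$$
Taking expectations, we obtain
$$(a+\gamma)\mathbb ED(x,\theta')\le\gamma D(x,\theta)+f_i(x)+\lambda D(x,\mu_i(w^t))-F_i(w^t)+\mathcal N.$$
Since $w^t$ is fixed during the round, iterating $R$ times gives (6). ∎

**Lemma 2 (global iteration bound).** *Consider any local update that stays in $\Theta_i$ and satisfies (6), for some constants $\mathcal N$, $\tau\in(0,1]$ and $a=\lambda\rho+\delta$ with $\delta\ge0$. Put $\vartheta=p\tau\delta/a<1$. Then (4) holds, and*

$$\mathbb E\Psi_{t+1}\le(1-\vartheta)\mathbb E\Psi_t+\frac{p\tau}{a}\big[\mathcal N-\mathbb EF(w^t)+F(w^*)\big].\tag{7}$$

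*Proof.* By (3) and $J(\theta^*)\le\mathbf D(\theta^*,\mu(w^*))$,
$$\mathbf E_if_i(\theta_i^*)+\lambda\mathbf D(\theta^*,\mu(w^t))\le F(w^*)+\lambda\rho\Psi_t.$$
Each client is sampled with probability $p$. Averaging (6) therefore bounds the conditional expectation of $\Psi_{t+1}$ by
$$(1-p\tau)\Psi_t+\frac{p\tau}a\big[\lambda\rho\Psi_t+F(w^*)-F(w^t)+\mathcal N\big].$$
This gives (7). Multiply (7) by $(1-\vartheta)^{-t-1}$ and sum over $t$ to get
$$\big(\mathbb EF(\hat w)-F(w^*)-\mathcal N\big)\sum_{t=1}^T(1-\vartheta)^{-t}\le\frac{a\Psi_0}{p\tau}.$$
The sum is at least $\sum_{t=1}^Te^{\vartheta t}\ge Te^{\vartheta T/2}$, which proves (4). ∎

**Lemma 3 (instance with two solutions).** *Suppose the $\mu_i$ are injective and $m<\lambda(\rho-1)$. There are nondegenerate, affinely parametrized segments $x_i:[0,1]\to\Theta_i$ and continuous functions $\varphi_i$, with $\varphi_i-m\,h\circ x_i$ convex, such that*
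$$P(s,w)=\mathbf E_i\big[\varphi_i(s_i)+\lambda D(x_i(s_i),\mu_i(w))\big],\qquad s\in[0,1]^N,$$
*has the following properties.*

*(a) $P\ge0$, and $\min_wP(s,w)=0$ exactly when $s=\mathbf 0$ or $s=\mathbf 1$.*

*(b) There are $c_0>0$ and $z:\mathcal W\to\{0,1\}$ such that $P(s,w)\le c_0$ implies $|s_i-z(w)|\le1/16$ for all $i$.*

*Proof.* Choose $m'$ with $m<m'<\lambda(\rho-1)$, and put $G=m'\mathbf h+\lambda J$.

*Step 1: $G$ is not convex.* By the definition of $\rho$, there are $x,\theta\in\Theta$ and an MLE $w$ of $\theta$ with
$$\lambda\mathbf D(x,\mu(w))>\lambda J(x)+(m'+\lambda)\mathbf D(x,\theta).\tag{8}$$
Choose compact convex sets $Z_i\subset\Theta_i$ containing $x_i$ and a neighborhood of $\theta_i$. The smooth function $\bar G=m'\mathbf h+\lambda\mathbf D(\cdot,\mu(w))$ lies above $G$ and touches it at $\theta$. If $G$ were convex on $\prod_iZ_i$, its subgradient at $\theta$ would be $\nabla\bar G(\theta)$. Since $\bar G-(m'+\lambda)\mathbf h$ is affine, this would give $G(x)\ge\bar G(x)-(m'+\lambda)\mathbf D(x,\theta)$, contradicting (8).

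*Step 2: some linear tilt has two minimizers.* Choose $r>0$ so that the open $r$-neighborhood $U_i$ of $Z_i$ has its closure in $\Theta_i$. Let
$$b_i=\frac{\operatorname{dist}(\cdot,Z_i)^2}{r^2-\operatorname{dist}(\cdot,Z_i)^2}\ \text{ on }U_i,\qquad b_i=+\infty\ \text{ elsewhere}.$$
This barrier is convex, differentiable on $U_i$, and zero on $Z_i$. So $Q=\mathbf E_ib_i+G$ is continuous and nonconvex on $U=\prod_iU_i$, and it tends to $+\infty$ at the boundary.

Suppose every tilt $Q-\langle y,\cdot\rangle$ had a unique minimizer. By Danskin's theorem, $Q^*$ would be differentiable, with that minimizer as its gradient. For $\theta\in U$, choose $y\in\partial Q^{**}(\theta)$. Then $\theta=\nabla Q^*(y)$ minimizes the tilt, so $Q(\theta)=Q^{**}(\theta)$. This contradicts nonconvexity.

Hence some tilt has two distinct minimizers $\theta^{(0)},\theta^{(1)}$. Write this tilt as $\mathbf E_i\chi_i+\lambda J$, where $\chi_i=b_i+m'h+\text{affine}$, and shift it to have minimum $0$.

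*Step 3: distinct minimizers differ at every client.* Let $\theta$ be a minimizer and $w$ an MLE of $\theta$. Each $\theta_i$ minimizes the strictly convex, differentiable function $\chi_i+\lambda D(\cdot,\mu_i(w))$ on the open set $U_i$. Thus
$$\nabla\chi_i(\theta_i)+\lambda\nabla h(\theta_i)=\lambda\nabla h(\mu_i(w)).$$
Since $\nabla h$ and $\mu_i$ are injective, any single $\theta_i$ determines $w$. In turn, $w$ determines all of $\theta$.

*Step 4: the instance.* For $s\in[0,1]$, put
$$x_i(s)=(1-s)\theta_i^{(0)}+s\theta_i^{(1)},\qquad\varphi_i(s)=\chi_i(x_i(s))+\varepsilon s(1-s).$$
The function $(m'-m)\,h\circ x_i$ is strongly convex, so $\varphi_i-m\,h\circ x_i$ is convex for small $\varepsilon>0$.

The continuous function $q(s)=\min_wP(s,w)$ is nonnegative. It vanishes exactly at those corners of the cube that correspond to minimizers of the tilt. A corner other than $\mathbf 0$ and $\mathbf 1$ agrees with $\theta^{(0)}$ at some but not all clients, so Step 3 excludes it. This proves (a).

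By compactness, there is $c_0>0$ such that $q(s)\le c_0$ forces $s$ to be within $1/16$ of $\mathbf 0$ or of $\mathbf 1$ in the sup norm. For fixed $w$, the set $\{s:P(s,w)\le c_0\}$ is convex, so it lies near only one of these two corners. Let $z(w)$ name that corner, with $z(w)=0$ if the set is empty. This proves (b). ∎

**Lemma 4 (Poisson limit).** *Take a non-Gaussian one-parameter family with concave $V$, and let $\mathrm{KL}(x,y)=x\log(x/y)-x+y$. After an affine change of variable, $\Omega=(0,b)$ with $b\le\infty$. For some $v_0>0$, the function $D_\varepsilon(x,y)=\frac{v_0}{\varepsilon}D(\varepsilon x,\varepsilon y)$ satisfies $D_\varepsilon\ge\mathrm{KL}$ wherever it is defined. As $\varepsilon\to0$, it also satisfies $D_\varepsilon\le(1+o(1))\mathrm{KL}$ uniformly on $[0,2]\times(0,2]$.*

*Proof.* If $\Omega=\mathbb R$, then $V$ is constant and the family is Gaussian. So we may take $\Omega=(0,b)$, and the underlying variable $X$ is then nonnegative.

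By concavity, $V(x)/x$ is nonincreasing. It is at most $\mathbb EX^2/\mathbb EX$. This ratio is the mean of the size-biased family, so it is nondecreasing in the natural parameter and stays bounded as $x\downarrow0$. Hence $V(x)/x\uparrow v_0\in(0,\infty)$ as $x\downarrow0$.

Thus $h''(x)\ge1/(v_0x)$ everywhere, and the ratio of the two sides tends to $1$ at $0$. Integrating twice gives both claims. ∎

### B.4 Proof of Theorems

#### B.4.1 Proof of Theorems 1 and 2

Lemmas 1 and 2 give (4). For (5), choose $\gamma$ so that
$$\alpha:=\frac a{a+\gamma}=\frac1R\min\Big\{1,\frac{4a\Lambda}{p\delta T}\Big\}.$$
Then $\tau\ge1-e^{-\alpha R}\ge\alpha R/2$, and the mini-batch term is $\alpha\sigma^2/(2a)\le2\Lambda\sigma^2/(\delta pRT)$.

If $\alpha R=1$, then $\tau\ge1/2$, and the first term of (4) is at most the first term of (5). Otherwise $p\tau\delta T\ge2a\Lambda$, and that term is at most $\delta\Psi_0e^{-\Lambda}/2\le\sigma^2/(2\delta pRT)$. This proves (5).

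For Theorem 2, use $F(w^t)\ge F(w^*)$ in (7) and unroll the recursion. ∎

#### B.4.2 Proof of Corollary 1

The function $\psi_i=\frac12\|\cdot\|^2-F_i/(2L)$ is convex and $(1-\frac{\hat\mu}{2L})$-smooth. Hence $\bar f_i=2L(\psi_i^*-\frac12\|\cdot\|^2)$ is $\hat\mu$-strongly convex. Since $\psi_i^{**}=\psi_i$,
$$F_i(w)=\min_\theta\{\bar f_i(\theta)+L\|\theta-w\|^2\},$$
with minimizer $w-\nabla F_i(w)/(2L)$. This is (2) for a shared Gaussian prior of strength $2L$, which has $\rho=1$.

By Proposition 2, the exact update satisfies (6) with $\tau=1$, $\mathcal N=0$, and $a_0=2L+\hat\mu$ in place of $a$. Now apply
$$a\|u+v\|^2\le a_0\|u\|^2+\frac{aa_0}{a_0-a}\|v\|^2$$
with $v=(\mathbf g_i-\nabla F_i(w^t))/(2L)$. It shows that the inexact update satisfies (6) with $a=2L+\hat\mu/2\le5L/2$ and $\mathcal N=2\varepsilon_g^2/\hat\mu$.

Finally, $\nabla F(w^*)=0$ gives $\Psi_0\le\frac12(\Delta^{(0)}+\sigma_*^2/(4L^2))$. Lemma 2 completes the proof. ∎

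#### B.4.3 Proof of Theorem 3

**(i)** Run Algorithm 1 with exact steps, $S=N$, $R=1$ and $\gamma=0$, from a fixed point of $\prod_i\mathcal K_i^k$.

In each block, $J$ is bounded on $\prod_i\mathcal K_i$. By Section 3, all the means $\mu_i(w^t)$ therefore lie in a fixed compact subset of $\Omega$. Round each block of these means to a finite net of that subset, and each block of an upload to a finite net of $\mathcal K_i$. Given $\varsigma>0$, uniform continuity lets us choose the nets so that one rounding changes $D(x,\cdot)$ by at most $\varsigma$, for all $x\in\mathcal K_i$.

The rounded update satisfies (6) with $\tau=1$ and $\mathcal N=(a+2\lambda)\varsigma k$. Also $\Psi_0=\mathcal O(k)$ uniformly in $w^*$. By Lemma 2, some $T$ and $\varsigma$ independent of $k$ make the expected gap at most $ck/3$. Markov's inequality gives success probability $2/3$, and each round costs $\mathcal O(k)$ bits.

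**(ii)** Take the instance of Lemma 3, with $\mathcal K_i=x_i([0,1])$ and $c=c_0/17$. Let $\mathcal C$ be the code of Proposition 4. Alice and Bob hold sets $\mathcal A,\mathcal B\subseteq\mathcal C$. After two bits of communication we may assume both are nonempty. Put
$$Y_1=\operatorname{conv}\mathcal A,\qquad Y_2=\operatorname{conv}\mathcal B,\qquad Y_i=[0,1]^k\quad(i\ge3).$$
For $s_i\in Y_i$, define
$$f_i\big(x_i(s_{i1}),\dots,x_i(s_{ik})\big)=\sum_{j=1}^k\varphi_i(s_{ij}),$$
and let $f_i=+\infty$ elsewhere. These losses satisfy Assumption 1, and
$$F(w)=\min_{s_1\in Y_1,\dots,s_N\in Y_N}\ \sum_{j=1}^kP(s_{\cdot j},w_j).$$

Alice simulates client 1. Bob simulates the server and the other clients, and so obtains $\hat w$. He computes $\hat z=(z(\hat w_j))_j$ and sends its nearest codeword to Alice. They declare an intersection exactly when this codeword lies in both sets. If the sets are disjoint, this answer is always correct.

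Suppose the sets intersect. Taking every $s_i$ equal to a common codeword shows that $\inf F=0$. So $F(\hat w)\le ck$ with probability at least $2/3$.

On this event, let $s$ attain $F(\hat w)$. At most $k/17$ blocks have $P(s_{\cdot j},\hat w_j)>c_0$. Lemma 3(b) then gives, for every $i$,
$$\|s_i-\hat z\|_1\le k/16+k/17<k/8.$$
Because $\hat z$ is a corner, $\|\cdot-\hat z\|_1$ is affine on the cube. Hence some element of $\mathcal A$ and some element of $\mathcal B$ are each at distance less than $k/8$ from $\hat z$. By the distance of the code, both equal the nearest codeword, and the answer is correct.

This solves disjointness on $|\mathcal C|\ge e^{k/8}$ elements with $k+\mathcal O(1)$ additional bits. Proposition 3 completes the proof. ∎

#### B.4.4 Proof of Theorem 4

**Construction.** We work in the coordinates of Lemma 4, with $D_\varepsilon$ in place of $D$. This multiplies $F$ and $\Psi_0$ by the same factor. All $o(1)$ terms refer to $\varepsilon\to0$ and are uniform over algorithms and hidden data.

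Group the clients into $M=N/2$ pairs. Each pair owns a region of $K$ grids, each with $n\times n$ cells, so $d=MKn^2$. The initial point is $\theta_i^0=\mathbf 1/d$.

Each pair has independent uniform hidden indices $z_1,\dots,z_{2K}\in[n]$. In grid $l$, row $z_{2l-1}$ and cell $(z_{2l-1},z_{2l})$ are called *marked*. Let $x$ consist of one probability vector per grid. Let $\pi_{2l-1}(x)$ and $\pi_{2l}(x)$ be its masses on the marked row and the marked cell of grid $l$, and let $\pi_0=1$. With $\zeta=1/(80K)$, consider the constraints
$$\mathsf C_j:\quad\pi_j(x)\ge\pi_{j-1}(x)-\zeta,\qquad j=1,\dots,2K.$$
The first client of the pair holds the odd constraints and the second holds the even ones. The constraint $\mathsf C_j$ depends only on $z_1,\dots,z_j$. It holds strictly whenever $\pi_{j-1}(x)<\zeta$.

A model is *feasible* for a client if it equals $\varepsilon$ outside the client's region, and equals $x/K$ inside it for some $x$ satisfying the client's constraints. Let $f_i=mD_\varepsilon(\cdot,\mathbf 1/d)$ on feasible models and $f_i=+\infty$ elsewhere.

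Placing mass $1-\zeta$ on each marked cell and spreading the rest uniformly gives a positive feasible model. So Assumption 1 holds. Every feasible $y$ has $D_\varepsilon(y,\mathbf 1/d)\le\mathcal L+o(1)$, so we may take $\bar\Psi=2\mathcal L$.

To bound $\inf F$, let every client put all of its grid mass on its marked cells. Let $w$ equal $\varepsilon$ everywhere, plus $1/(KM)$ on each marked cell. This gives
$$\inf F\le\lambda\log M+m\mathcal L+o(1).\tag{9}$$

**One link per round.** Fix the algorithm's random bits. A round is *active* for a pair if at least one of its clients is selected. In the *truncated run*, calls made in a pair's $l$-th active round are answered with all constraints $\mathsf C_j$, $j>l$, omitted.

Consider a call by the holder of $\mathsf C_j$ while $\mathsf C_j$ is omitted. This happens in one of the first $j-1$ active rounds. Within this pair, earlier rounds used only $\mathsf C_1,\dots,\mathsf C_{j-2}$. By parity, the same is true of this client's calls in the current round. So neither the occurrence of the call nor its point, whether submitted or returned, depends on $z_{j-1}$.

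A point that is not of the form above has value $+\infty$ in both runs. For any other point, the average of $\pi_{j-1}$ over $z_{j-1}$ is at most $1/n$. Thus $\pi_{j-1}\ge\zeta$ with probability at most $1/(n\zeta)$.

There are at most $NTRK$ combinations of a call and a constraint. So, except with probability $NTRK/(n\zeta)=1/4$, every omitted constraint holds strictly at every such point. In that case the truncated and true answers agree, and by induction the two runs coincide.

Call a pair *unfinished* if it has fewer than $2K$ active rounds. The active rounds of all pairs total at most $ST\le KM$, so at least $M/2$ pairs are unfinished. For such a pair, the truncated run never uses $z_{2K}$. By Markov's inequality, its last marked cell $\star$ carries more than a fraction $\zeta/K$ of the region's $\hat w$-mass with probability at most $K/(n\zeta)$. Summing over pairs gives at most $1/8$.

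With probability at least $1/2$, neither kind of failure occurs. We work on this event.

**Cost of an unfinished pair.** Let $y_i$ attain $F_i(\hat w)$, and put $v=(1-\sqrt\varepsilon)M\hat w$. Let $\mathrm{KL}_i$ denote $\mathrm{KL}$ summed over the region of client $i$. From $\mathrm{KL}(\varepsilon,\sqrt\varepsilon\,s)\ge0$ we get
$$\mathrm{KL}(\varepsilon,s)\ge(1-\sqrt\varepsilon)s+\varepsilon\log\sqrt\varepsilon.$$
Apply this outside each client's region, and use $f_i\ge0$ and $D_\varepsilon\ge\mathrm{KL}$. Since $(1-\sqrt\varepsilon)\|\hat w\|_1$ is the average $v$-mass of a region, we obtain
$$F(\hat w)\ge\lambda\log M+\lambda\,\mathbf E_i\mathrm{KL}_i(y_i,v)-o(1).\tag{10}$$

Fix an unfinished pair, and label its clients $1$ and $2$. Let $H_i=\|\sqrt{y_i}-\sqrt v\|_2$, computed on their region, so that $\mathrm{KL}_i(y_i,v)\ge H_i^2$. We claim that $H_1^2+H_2^2\ge1/(4K)$.

If the region has $v$-mass above $4$, then $H_1\ge1$ and the claim holds. Otherwise $v(\star)\le4\zeta/K$. Let $U$ be the set of unmarked cells in marked rows. The even constraints give $y_2(U)\le\zeta$, so
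$$y_2(U)+v(\star)\le\frac1{16K}.$$
For client 1, write $1-\pi_{2K}=\sum_j(\pi_{j-1}-\pi_j)$. The odd terms total at most $K\zeta$, and the even terms total $Ky_1(U)$. Hence
$$y_1(U\cup\{\star\})\ge\frac{79}{80K}.$$
The triangle inequality in $\ell_2(U\cup\{\star\})$ now gives
$$H_1+H_2\ge\sqrt{y_1(U\cup\{\star\})}-\sqrt{y_2(U)+v(\star)}\ge\frac{0.74}{\sqrt K},$$
which proves the claim.

**Conclusion.** Summing over unfinished pairs gives $\mathbf E_i\mathrm{KL}_i(y_i,v)\ge1/(16K)$. By (9) and (10), for small $\varepsilon$,
$$F(\hat w)-\inf F\ge\frac\lambda{16K}-m\mathcal L-o(1)\ge\frac\lambda{32K}.$$
This holds with probability at least $1/2$ over the hidden indices and the algorithm's random bits. So for some fixed hidden indices, the expected gap is at least $\lambda/(64K)=\lambda\bar\Psi/(128K\mathcal L)$. ∎
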